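# Real-time Topic-aware Influence Maximization on Randomly Aligned Topics, without Sub-additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In topic-aware influence maximization, the network through which an item spreads is a mixture of topic networks. The fastest methods preprocess each topic separately and answer a query from stored seed lists. Their known guarantees need the topics to be nearly disjoint, or the influence spread to be sub-additive across topics. We remove both assumptions in a semi-random model: the topics are arbitrary independent cascade networks, and their nodes are assigned to users uniformly at random. For a fixed number of topics, the greedy seeds of a randomly chosen topic are, in expectation, within a factor $O(\mu\log(en/k))$ of the optimum for $n$ users and $k$ seeds. Here $\mu$ measures the sensitivity of the instance to a small rescaling. For most random dilutions of any instance, the whole factor is polylogarithmic. For schemes that store $O(k)$ candidates per topic without seeing the assignment, the logarithm is necessary when $k\le\sqrt n$, and $\mu$ cannot be dropped. The earlier algorithms BTS and MIS can lose a factor $\Omega(\sqrt n)$ even when $\mu=O(1)$.

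## 1 Introduction

An item adopted by a few members of a social network can reach many others by word of mouth. *Influence maximization* asks for the $k$ initial adopters, or *seeds*, whose expected reach is largest [1]. In the topic-aware independent cascade (TIC) model [2], each topic has its own influence probabilities, and an item uses a convex combination of them. Every new item therefore poses a new optimization problem.

Chen, Lin and Yang [3] proposed to preprocess the topics one at a time and to answer queries from the stored seeds. Their algorithms, Best Topic Selection (BTS) and Marginal Influence Sort (MIS), respond in microseconds. In their data, most good seeds for a mixture are also seeds of a constituent topic, even when the topics share most of their users. Their theorems require either that no user is shared or that spread is *sub-additive*, meaning that it is at most a constant times the sum of the spreads in the separate topics. A later guarantee for separately processed layers loses a factor proportional to the number of shared users [4].

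These results leave out cascades that grow by passing back and forth between topics. An adversary can arrange such cascades to defeat any stored list, and [3] regards such arrangements as artificial. In this paper, we ask what happens when the topics are arbitrary but are not coordinated with each other. The adversary designs every topic network, and its nodes are then assigned to users at random. Our contributions are as follows.

(a) Random alignment does not restore sub-additivity, and BTS and MIS can lose a factor $\Omega(\sqrt n)$ (Section 3).

(b) Per-topic preprocessing nevertheless works. *Random Topic Selection* loses a factor $O(\mu\log(en/k))$ in expectation, with a constant polynomial in the number of topics (Theorem 1). The sensitivity $\mu$ plays the role of $\mu_{\max}$ in [3]. The theorem extends to alignments that respect given user types, provided each type contains a constant fraction of the users and the topics have bounded average weighted degree.

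(c) The factor $\mu$ disappears if we compare with a slightly diluted instance, and the loss is polylogarithmic for most dilutions of any instance (Corollary 2).

(d) For schemes based on short per-topic lists, neither the logarithm, nor the dependence on sensitivity, nor the randomness of the alignment can be removed (Section 5).

The main difficulty is that the optimum knows the alignment, while cascades in an arbitrary topic need not be concentrated. We show that greedy seeds determine a *core* of each topic. The core is cheap to activate, and outside it cascades have exponential tails after a small change of the probabilities.

## 2 Preliminaries

Fix $\varepsilon\in(0,1/2]$ and put $\delta=\varepsilon/20$. For vectors of probabilities, write $q\prec q'$ if $q'\ge\min\{1,(1+\delta)q\}$ in every coordinate.

### 2.1 Independent cascade model

Each edge $e$ of a directed multigraph is *live* independently with probability $q(e)$. We write $S\to v$ if a live path, possibly empty, leads from $S$ to $v$. The *cascade* of $S$ is the set of all such $v$, and its expected size is the *spread* $\sigma(S,q)$. Spread is monotone in $q$, and monotone and submodular in $S$ [1,3]. The same holds when only a given set of nodes is counted.

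Let $X$ be an increasing function of independent bits, which we examine adaptively until $X$ is determined. The *gap* of a step is the difference between the conditional expectations of $X$ given its two outcomes.

**Lemma 1.** *Let $q\prec q'$ and $t\ge0$.*

*(i) If all gaps under $q$ are at most $\tau$, then $\Pr_{q'}[X\le \mathbb E_qX-t]\le e^{-\delta t/\tau}$.*

*(ii) If all gaps under $q'$ are at most $\tau$, then $\Pr_{q}[X\ge \mathbb E_{q'}X+t]\le e^{-\delta t/\tau}$.*

*Proof.* Let $\theta=\delta/\tau$, and let $x\le\delta$ be $\theta$ times the current gap. For (i), let $Y$ be the conditional expectation of $X$ under $q$. Under $q'$, one step multiplies $e^{-\theta Y}$ in expectation by $e^{qx}(1-q'(1-e^{-x}))$. This is at most $1$, directly if $q'=1$, and otherwise because $(1+\delta)(1-e^{-x})\ge x$.

For (ii), define $Y$ under $q'$. Under $q$, the factor for $e^{\theta Y}$ is $e^{-q'x}(1+q(e^x-1))$. This is at most $1$, directly if $q'=1$, and otherwise because $e^x-1\le(1+\delta)x$. Apply Markov's inequality in both cases. ∎

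Usually $X$ counts the nodes of a fixed set in the cascade of $S$, and we examine edges leaving the nodes reached so far. Every gap is then at most the largest spread of a single node in the graph with $S$ deleted, counting the same set.

**Lemma 2.** *Let $q\prec q'$. Let $S$ be fixed, or random and independent of the edges, and let $R$ be its cascade under $q$. Then, for every $v$,*
$$\Pr_{q'}[S\to v]\ge\delta\,\mathbb E_R\Pr_q[R\to v],$$
*where the last probability uses fresh edges. In particular, if $\Pr_q[S\to z]\ge\alpha$ for all $z\in D$, then $\Pr_{q'}[S\to v]\ge\delta\alpha\Pr_q[D\to v]$.*

*Proof.* Since $q'\ge q+\delta q(1-q)$, a $q'$-sample can be chosen to contain a $q$-sample $\omega$ together with an independent $q$-sample $\omega'$ whose edges are each retained with probability $\delta$. Find $R$ in $\omega$. Given $R$, use $\omega'$ on edges with tail in $R$ and $\omega$ on all other edges. This is a fresh $q$-sample. If it connects $R$ to $v\notin R$, it contains a path with only its first node in $R$, and this path is retained with probability $\delta$.

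For the last claim, a fixed set of ancestors of $v$ that meets $D$ meets $R$ with probability at least $\alpha$. ∎

### 2.2 Influence maximization

Call a set $Z$ of $K$ nodes *saturated* if
$$\sigma(Z\cup\{z\})-\sigma(Z)\le 2\sigma(Z)/K\quad\text{for all }z.$$
The exact greedy algorithm achieves this with $1$ in place of $2$. The Monte Carlo greedy algorithm therefore finds a saturated set in polynomial time with high probability. By submodularity, no $K$ nodes have spread above $3\sigma(Z)$.

The *core* of $Z$ under $q'$ is $D=\{z:\Pr_{q'}[Z\to z]>\delta/2\}$. The next proof adapts a stochastic comparison of Vanneuville [5].

**Lemma 3.** *Let $q\prec q'$, and let $Z$ be saturated under $q'$, with core $D$. In the graph with $D$ deleted, every node has spread at most $4\sigma(Z,q')/K$ under $q$. This holds for any fixed set of counted nodes.*

*Proof.* It suffices to prove, for $z,v\notin D$, that
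$$\Pr_{q'}[z\to v,\ Z\not\to v]\ge\tfrac12\Pr_q[z\to v\text{ avoiding }D],\tag{1}$$
and to sum over the counted nodes $v$.

Let $N$ be the event $Z\not\to v$, which has probability at least $1/2$. Explore backward from $A=\{v\}$. Each step examines a new edge $e=(y,a)$ with $a\in A$ and $y\notin A\cup D$, and adds $y$ to $A$ if $e$ is live. Given the history $h$, the event $N$ says that $Z$ does not reach $A$.

When $e$ is live, $N$ follows from two decreasing events: $Z$ does not reach $A$ without $e$, and $Z$ does not reach $y$ avoiding $A$. Given $h$, the first has probability at least $\Pr[N\mid h]$. The second involves only unexamined edges and has probability at least $1-\delta/2$. Decreasing events of independent bits are positively correlated, by Harris's inequality [6]. Bayes' rule thus gives
$$\Pr_{q'}[e\text{ is live}\mid h,N]\ge(1-\delta/2)q'(e).$$
This is at least $q(e)$ if $q'(e)<1$. If $q'(e)=1$, the left side equals $1$.

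We can therefore couple the exploration conditioned on $N$ with a $q$-sample, so that every examined edge that is live in the sample is found live. The final $A$ then contains every node that reaches $v$ in the sample while avoiding $D$. This proves (1). ∎

### 2.3 Topic-aware model and random alignment

There are $n$ users and $d\ge2$ topics. Topic $i$ is a directed network with probabilities $p_i$ on $n$ nodes, which we call *positions*. An *alignment* gives, for each topic, a bijection between its positions and the users. An item is a probability vector $\lambda=(\lambda_1,\dots,\lambda_d)$. In the TIC model, the edge between two users has probability $\sum_i\lambda_ip_i$, evaluated at their positions. Let $\mathrm{OPT}$ be the largest spread of $k\le n$ users for the given alignment and item.

In the *random alignment model*, the users are divided into $r$ types of sizes $n_1,\dots,n_r$, and so are the positions of each topic. The bijections are independent and uniform among those that preserve types. We assume one of the following.

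* **One type.** Here $r=1$, the topics are unrestricted, and we set $L=1$.
* **Several types.** For some parameter $L$, every $n_c\ge n/L$ and every topic satisfies $\sum_ep_i(e)\le Ln$.

Positions may be isolated, and types can encode communities or patterns of participation. The statistics in [3] give $\sum_ep_i(e)<n$ for all Flixster and Arnetminer topics.

We will often use the *multiplex* rule, in which each topic contributes its own independently sampled edges, with probabilities $\lambda_ip_i$. Its spread is at most the TIC spread.

**Exploring a multiplex cascade.** Suppose the seeds are a set $S$ of users together with the users at given sets of positions. We reveal the alignment gradually, in the manner of Sellke [7]. Give each position of type $c$ an independent *clock*, uniform in $[0,n_c]$. To *pick* a position for a user in some topic, match the user to the unmatched position of its type with the smallest clock.

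First, each user of $S$ is identified and picks in every topic. A position is *active* if it is reachable within its topic from a given position or a pick. While an unmatched active position exists, it *initiates*: we identify its user, who picks in all other topics. Each pick is uniform among the unmatched positions of its type, so the alignment has the correct law. At the end, the identified users form the cascade.

For $x\in\mathbb R_{\ge0}^r$, let $P_i(x)$ contain, for each $c$, the type-$c$ positions of topic $i$ with clock at most $x_c$. Put $Q_i=P_i(2\delta n_1,\dots,2\delta n_r)$.

**Lemma 4.** *Let $m_0\ge1$ be an integer. Except with probability $3dr\,e^{-\delta^2m_0/4}$, the following hold for each topic $i$ and type $c$, as long as at most $\delta n_c$ users of that type have been identified.*

*(i) The $m$-th pick has clock at most $(1+3\delta)\max\{m,m_0\}$.*

*(ii) If $m\ge m_0$, its clock is at least $(1-2\delta)m$.*

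*(iii) If $m\ge m_0$, at most $4\delta m$ of the first $m$ initiators lie in $Q_i$.*

*Proof.* Given the past, the unmatched clocks are independent and uniform above the clock of the last pick. Replace each clock $t$ by the exponential variable $-n_c\ln(1-t/n_c)$. When $a$ positions are matched, the next pick advances this variable by $n_c/(n_c-a)$ times a fresh standard exponential. Its value at the $m$-th pick thus lies in $[\Gamma_m,\Gamma_m/(1-\delta)]$, where $\Gamma_m$ is a sum of $m$ independent standard exponentials.

Claims (i) and (ii) follow if $|\Gamma_m-m|\le\delta m$ for all $m\ge m_0$. Each initiator lies in $Q_i$ with conditional probability at most $2\delta$. The maximal form of Chernoff's bound makes each of the three failure probabilities at most $e^{-\delta^2m_0/4}$. ∎

## 3 Observations on Randomly Aligned Topics

### 3.1 The strongest topic can be the wrong one

BTS returns the stored seeds of the topic in which they spread furthest. MIS ranks stored seeds by the sum of their marginal influences in the separate topics.

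**Proposition 1.** *There is a one-type instance with $d=2$ and $k=1$ where $\mathbb E\,\mathrm{OPT}=\Omega(n)$, while BTS and MIS have expected spread $O(\sqrt n)$.*

*Proof.* Let $n=b^2$ and $\lambda=(1/2,1/2)$, where $1/2$ is a landmark of [3]. Topic 1 consists of $b$ disjoint bidirected stars with $b$ nodes each. Topic 2 has a single out-star with $\lfloor b/2\rfloor$ leaves. All edges have $p_i=1$.

For large $b$, both algorithms choose a center of topic 1. Its cascade can leave its star only if that star contains the user at the center of topic 2, which has probability $1/b$. Its expected spread is thus at most $2b$. The center of topic 2 activates about $b/4$ random users. In expectation these meet $\Omega(b)$ stars, each of which contributes $\Omega(b)$. ∎

Every single-topic spread in this example is $O(\sqrt n)$, so sub-additivity also fails by a factor $\Omega(\sqrt n)$.

### 3.2 Topics supply each other with random seeds

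The example suggests two statistics for each topic: the reach of its best seeds and the reach of random seeds. For $\gamma>0$, give topic $i$ the probabilities $\min\{1,\gamma\lambda_ip_i\}$. Let $M^\gamma_{ic}$ be the largest expected number of type-$c$ positions reached from $k$ positions, and let
$$g^\gamma_{ic}(x)=\sum_{v\text{ of type }c}\Pr\big[P_i(x)\setminus\{v\}\to v\big].$$
These functions are nondecreasing. Thinning the random seeds shows that
$$g(\theta x)\ge\theta g(x)\ \ (\theta\le1),\qquad g(\theta x)\le\theta g(x)\ \ (\theta\ge1).\tag{2}$$

Write $y_i=(y_{ic})_c$ and $y_{-i}=\sum_{j\ne i}y_j$. Consider the system
$$y_{ic}=M^\gamma_{ic}+g^\gamma_{ic}(\gamma y_{-i}).\tag{3}$$
Its right side is monotone and at most $2n_c$. By Tarski's theorem it has a largest solution, which dominates every vector satisfying (3) with "$\le$". For this solution, set
$$\Psi_\gamma=\sum_{i,c}y_{ic},\qquad \mu=\Psi_{1+\varepsilon}/\Psi_{1-\varepsilon}.$$
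The value $\Psi_\gamma$ is nondecreasing in $\gamma$, lies in $[k,2dn]$, and does not depend on the alignment. In Proposition 1 we have $\Psi_{1-\varepsilon}=\Omega(n)$, so $\mu=O(1)$ there.

## 4 Preprocessing Based Algorithm

### 4.1 Random Topic Selection (RTS) algorithm

Let $K=\min\{n,\max\{k,\lceil200dr/\delta^3\rceil\}\}$. The *landmarks* are the numbers $(1+\delta)^{-j}$ for integers $j\ge0$. For each topic $i$, type $c$ and landmark $\ell$, we store $K$ positions $Z_{ic}(\ell)$ that are saturated under $\ell p_i$ when only type $c$ is counted. Ties are broken without reference to user names.

If $\ell\le n^{-2}$, any $K$ positions that include as many as possible of type $c$ are saturated. So $O(\varepsilon^{-1}\log n)$ greedy runs per topic and type suffice.

> **Algorithm 1: Random Topic Selection**
>
> **Input:** the item $\lambda$ and the stored sets.
> 1. Choose a topic $i$ and a type $c$ uniformly at random.
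> 2. Let $\ell_i$ be the largest landmark not exceeding $\lambda_i/(1+\delta)^2$, with $\ell_i=0$ if $\lambda_i=0$.
> 3. Return the users at $k$ distinct random positions of $Z_{ic}(\ell_i)$.

A query takes one table lookup and $O(d+k)$ further time. With one type and $k\ge200d/\delta^3$, RTS simply returns the stored greedy set of a random topic.

**Theorem 1.** *In the random alignment model, there is $C=(dL/\varepsilon)^{O(1)}$ such that, for every item and budget,*
$$\text{(a)}\quad \mathbb E\,\sigma(\mathrm{RTS})\ge\Psi_{1-\varepsilon}/C,\qquad\qquad\text{(b)}\quad \mathbb E\,\mathrm{OPT}\le C\ln(en/k)\,\Psi_{1+\varepsilon}.$$
*Expectations are over the alignment and the algorithm's choices. Hence*
$$\mathbb E\,\mathrm{OPT}\le C^2\mu\ln(en/k)\;\mathbb E\,\sigma(\mathrm{RTS}).$$

### 4.2 Influence spread of RTS

*Proof of Theorem 1(a).* If $n\le LK$, then $\Psi_{1-\varepsilon}\le2dLK$ and any $k$ seeds suffice. So assume $n>LK$, which gives $n_c\ge K\ge200dr/\delta^3$. It is enough to use the multiplex rule. Let $y,M,g,\Psi$ refer to $\gamma=1-\varepsilon$, and put
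$$q_i=\ell_ip_i,\qquad q_i^-=q_i/(1+\delta),\qquad q_i^+=(1+\delta)q_i.$$
Then $\gamma\lambda_ip_i\le q_i^-\prec q_i\prec q_i^+\prec\lambda_ip_i$.

**Step 1: enlarging the seed sets.** Write $Z_{ic}=Z_{ic}(\ell_i)$. Let $s_{ic}$ be its type-$c$ spread and $D_{ic}$ its core, both under $q_i$ in topic $i$ alone.

Apply Lemma 1(i) with $\tau=3s_{ic}$. Under $q_i^+$, the cascade of $Z_{ic}$ contains at least $s_{ic}/2$ positions of type $c$ with probability at least $1-e^{-\delta/6}\ge\delta/7$. Sample $R_{ic}$ from the law of the cascade conditioned on this event, independently of everything else. For each alignment, Lemma 2 applied to the whole multiplex gives
$$\sigma(D_{ic},q)+\mathbb E\,\sigma(R_{ic},q)\le 9\delta^{-2}\,\sigma(Z_{ic},\lambda p).\tag{4}$$

Now fix $W_i=\bigcup_c(D_{ic}\cup R_{ic})$, and let $w_{ic}\ge s_{ic}/2$ be its number of type-$c$ positions. Saturation gives
$$w_{ic}\ge\max\{K,M_{ic}\}/6.\tag{5}$$
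By Lemma 3, after $W_i$ is deleted, every position has type-$c$ spread at most $\tau_{ic}=8w_{ic}/K$ under $q_i^-$. Note that $\tau_{ic}\ge1$.

**Step 2: growth within one topic.** Fix $i,c$, and write $\tau=\tau_{ic}$ and $\rho_0=\delta/(2d)$. For $\rho\in[0,\rho_0]$, the set $P=P_i(\rho y_{-i})$ is contained in $Q_i$. Let $X_{ic}(\rho)$ count the type-$c$ positions outside $Q_i$ that are reached from $W_i\cup P$.

Let $G$ be the expectation of this count under $q_i^-$ given the clocks, and let $m(\rho)=\mathbb EG$. The function $m$ is continuous and nondecreasing, and
$$m(\rho)=(1-2\delta)\sum_{v\text{ of type }c}\Pr_{q_i^-}[W_i\cup(P\setminus\{v\})\to v]\ge(1-2\delta)\max\{w_{ic},g_{ic}(\rho y_{-i})\}.$$

We bound the variance of $G$. Let $G_z$ be its value when the clock of $z$ is reset to its maximum. Then
$$G-G_z=\alpha_z\mathbf 1[z\in P]-\beta_z\mathbf 1[z\in Q_i,\ z\text{ of type }c].$$
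Here, given the clocks, $\alpha_z\le\tau$ is the expected number of counted positions reached from $z$ but not from $W_i\cup(P\setminus\{z\})$. The number $\beta_z\le1$ is the probability that the latter set reaches $z$.

We have $\sum_{z\in P}\alpha_z\le G$. Since $\beta_z$ does not depend on the clock of $z$, the $\beta$-terms have expected sum $2\delta m/(1-2\delta)\le m$. The Efron–Stein inequality [6] now gives
$$\operatorname{Var}G\le\sum_z\mathbb E(G-G_z)^2\le2\tau m.$$
Use Chebyshev's inequality for the clocks and Lemma 1(i) for the edges. Under $q_i$,
$$\Pr[X_{ic}(\rho)<(1-2\delta)m]\le\frac{2\tau}{\delta^2m}+e^{-\delta^2m/\tau}\le\frac{3\tau}{\delta^2m}.$$

Sum this bound over the first points at which $m(\rho)=(1+\delta)^jm(0)$, for $j\ge0$, and use monotonicity between them. Except with probability $27/(\delta^3K)$,
$$X_{ic}(\rho)\ge(1-5\delta)\max\{w_{ic},g_{ic}(\rho y_{-i})\}\quad\text{for all }\rho\le\rho_0.\tag{6}$$
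By the choice of $K$, with probability at least $1/2$, both (6) for all $i,c$ and the conclusions of Lemma 4 with $m_0=\lfloor\delta K\rfloor$ hold.

**Step 3: the cascade cannot stop early.** Explore from all the sets $W_i$ under $q$, on this event. We claim that at least $\rho_0\Psi/L$ users are identified. This is clear if some type reaches more than $\delta n_c$ users, so suppose none does.

Let $a_{ic}$ be the final number of type-$c$ initiators in topic $i$. All picks lie in $Q_i$ by Lemma 4(i), so every active position outside $Q_i$ is an initiator. In particular,
$$a_{ic}\ge X_{ic}(0)\ge w_{ic}/2\ge m_0.$$

Let $\rho=\min_{i,c}a_{ic}/y_{ic}>0$, attained at $(i,c)$, and suppose that $\rho<\rho_0$. For each type $c'$, topic $i$ receives $\sum_{j\ne i}a_{jc'}\ge\rho y_{-i,c'}$ picks. By Lemma 4(ii), all positions of $P_i((1-2\delta)\rho y_{-i})$ are matched, and hence active. Thus (6), (2) and (3) give
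$$\rho y_{ic}=a_{ic}\ge(1-5\delta)\,g_{ic}\big((1-2\delta)\rho y_{-i}\big)\ge\frac{1-7\delta}{1-20\delta}\,\rho\,(y_{ic}-M_{ic}).$$
It follows that $M_{ic}\ge13\delta y_{ic}$. But then (5) gives $\rho\ge M_{ic}/(12y_{ic})>\delta$, a contradiction. So $\sum a_{ic}\ge\rho_0\Psi$, which proves the claim.

The sets $W_i$ together therefore have expected spread at least $\rho_0\Psi/(2L)$. By submodularity and (4), the average expected spread of the sets $Z_{ic}$ is at least $\delta^3\Psi/(36d^2rL)$. A random $k$-subset retains a fraction at least $k/K$ of this. Since $r\le L$, part (a) follows. ∎

### 4.3 Upper bound on the optimal spread

*Proof of Theorem 1(b).* If $n\le Lk$, the claim follows from $\Psi_{1+\varepsilon}\ge k$. So assume $n>Lk$. Let $y,M,g,\Psi$ refer to $\gamma=1+\varepsilon$, and note that $y_{ic}\ge M_{ic}\ge k$. Put
$$q_i^{(t)}=\min\{1,(1+\delta)^t\lambda_ip_i\},\qquad t=0,1,2,3.$$
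The true topic probabilities are $q_i^{(0)}$, and $(1+\delta)^3\le\gamma$.

**Step 1: reduction to the multiplex rule.** Suppose that the weighted topic probabilities on an ordered pair of users are $x_1,\dots,x_d$. A TIC sample is obtained from a multiplex sample by adding *extra* edges. The probability of an extra edge on this pair is
$$\sum_ix_i-\Big(1-\prod_i(1-x_i)\Big)\le\sum_{i<j}x_ix_j.$$
We will treat the heads of the extra edges as additional seeds.

We first choose fixed sets $B_i$ of positions whose type-$c$ spread in topic $i$ is at most $4y_{ic}/\delta$. Let $\xi$ count the extra edges whose head has no position in any $B_i$. We show that the sets can be chosen so that $\mathbb E\xi=(dL)^{O(1)}$.

With several types, take $B_i=\emptyset$. Two given edges of different topics land on the same ordered pair with probability at most $2L^2/n^2$. Hence $\mathbb E\xi\le L^4$.

With one type, let $x=y_{-i}/(8d)\le n/4$ and $P=P_i(x)$. Define
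$$h(v)=\Pr_{q_i^{(0)}}[P\setminus\{v\}\to v],\qquad B_i=\{v:h(v)\ge1/2\}.$$
For any $v$, the set $P\setminus\{v\}$ reaches each member of $B_i$ with probability at least $1/4$. Apply Lemma 2 to this set and sum over $v$. The spread of $B_i$ is at most $4g_i(x)/\delta\le4y_i/\delta$.

If $v\notin B_i$ has total incoming probability $\nu$, then $1-e^{-x\nu/n}\le h(v)<1/2$, so $\nu\le2nh(v)/x$. The edges with heads outside $B_i$ therefore have total probability at most $16dn\,y_i/y_{-i}$. Since $y_iy_j\le y_{-i}y_{-j}$,
$$\mathbb E\xi\le\binom d2\frac{(16dn)^2}{n(n-1)}\le256d^4.$$

**Step 2: exposing the cores.** For each $i,c$, take $k$ positions that are saturated for type $c$ under $q_i^{(2)}$, and let $D_{ic}$ be their core. Let $R_i$ be the true cascade of $B_i\cup\bigcup_cD_{ic}$ within topic $i$.

Let $\Lambda_0$ be the maximum over $i,c$ of the number of type-$c$ positions in $R_i$ divided by $y_{ic}$. By Lemma 2 with $q_i^{(2)}\prec q_i^{(3)}$, each $D_{ic'}$ has type-$c$ spread at most $2M_{ic}/\delta^2$. Thus
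$$\mathbb E\Lambda_0\le dr(2r/\delta^2+4/\delta).$$

Condition on the sets $R_i$. The alignment and the edges with tails outside these sets keep their original laws. By Lemma 3, after $R_i$ is deleted, every position has type-$c$ spread at most $\tau_{ic}=4y_{ic}/k$ under $q_i^{(1)}$.

**Step 3: one fixed seed set.** Let $S$ be a set of $s\ge k$ users. Define
$$u=s\ln(en/k)+\ln(5drn^2),\qquad\Lambda(s)=\frac{\Lambda_0}{\delta}+\frac{8u}{\delta^2k},\qquad b=\Lambda(s)\,y.$$
We claim that, except with probability $5dr\,e^{-u}$, the multiplex cascade from $S$ and all the sets $R_i$ has size at most
$$(2L/\delta)\,\Lambda(s)\,\Psi.\tag{7}$$
We have $s+\sum b_{ic}\le2\Lambda(s)\Psi$. If $s+\sum b_{ic}>\delta n/L$, then (7) exceeds $n$. So assume $s+\sum b_{ic}\le\delta n/L$.

Let $P_i=P_i((1+6\delta)b_{-i})$, which is contained in $Q_i$. Work in topic $i$ with $R_i$ deleted. Let $X_{ic}$ count the type-$c$ positions outside $P_i$ that are reached from $P_i$, and for a fixed set $P$ put
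$$G(P)=\sum_{v\text{ of type }c}\Pr_{q_i^{(1)}}[P\setminus\{v\}\to v].$$
Adding a position to $P$ increases $G$ by an amount in $[0,\tau_{ic}]$. By (2) and (3), the mean of $G$ on the denser set $P_i((1+8\delta)b_{-i})$ is at most
$$g_{ic}((1+8\delta)b_{-i})\le\frac{1+8\delta}{1+20\delta}\,b_{ic}\le(1-6\delta)b_{ic}.$$

Given $P_i$, the mean of $X_{ic}$ under $q_i^{(1)}$ is at most $G(P_i)$. Apply Lemma 1(ii) first to the membership bits of $P_i$, and then to the edges. Except with probability $2e^{-u}$,
$$X_{ic}\le(1-6\delta)b_{ic}+2\tau_{ic}u/\delta\le(1-5\delta)b_{ic}.\tag{8}$$

Assume (8) for all $i,c$, and the conclusions of Lemma 4 with $m_0=\lceil4u/\delta^2\rceil$. Note that $m_0\le b_{ic}$ and $s\le\delta b_{ic}$. We show by induction along the exploration that all picks in topic $i$ lie in $P_i$, and that topic $i$ has at most $b_{ic}$ initiators of type $c$.

* A new pick of type $c$ has index at most $s+b_{-i,c}$. By Lemma 4(i), its clock is at most $(1+3\delta)(1+\delta)b_{-i,c}$, so it lies in $P_i$.
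* Suppose that the number of initiators reaches $a>b_{ic}$. By Lemma 4(iii), at least $(1-4\delta)a$ of them lie outside $P_i$. Each of these lies in $R_i$ or is counted by $X_{ic}$, because no live edge leaves $R_i$. There are at most $\delta b_{ic}+(1-5\delta)b_{ic}$ such positions, a contradiction.

Throughout, at most $s+\sum b_{ic}\le\delta n/L$ users are identified, so Lemma 4 remains applicable. This proves the claim.

**Step 4: all seed sets.** There are at most $(en/k)^s$ sets of size $s\ge k$. With probability at least $1-1/n$, the bound (7) therefore holds for all such sets of all sizes simultaneously.

The TIC cascade of any $k$ users is contained in the multiplex cascade from those users, the heads counted by $\xi$, and the sets $R_i$. Hence
$$\mathbb E\,\mathrm{OPT}\le1+(2L/\delta)\,\Psi\;\mathbb E\Lambda(k+\xi).$$
Since $\Lambda(s)$ is affine in $s$ and $\Lambda_0$, and $\ln n\le k\ln(en/k)$, Steps 1 and 2 complete the proof. ∎

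### 4.4 Controlling the sensitivity

This subsection concerns one type. Let $\chi_i$ be the average spread of a single position of topic $i$ at $\gamma=1+\varepsilon$, and let $\nu_i=(1+\varepsilon)(\chi_i-1)$.

**Corollary 1.** *If $\sum_i\nu_i/(1+\nu_i)\le1-\beta$ with $\beta>0$, then*
$$\mathbb E\,\mathrm{OPT}\le\frac C\beta\ln(en/k)\sum_iM_i^{1+\varepsilon},\qquad\mu\le\frac1\beta\max_i\frac{M_i^{1+\varepsilon}}{M_i^{1-\varepsilon}}.$$

*Proof.* A union bound gives $g_i(x)\le(\chi_i-1)x$. So (3) gives $y_i\le M_i+\nu_i\Psi/(1+\nu_i)$. Sum over $i$, and use $\Psi_{1-\varepsilon}\ge\sum_iM_i^{1-\varepsilon}$. ∎

In this regime, a form of the sub-additivity proposed in [3] holds for the optimal values, up to a logarithm and a small increase of the probabilities.

The next result needs no condition on the topics. For $N\ge n$, the *$N$-dilution* pads every topic with isolated positions up to size $N$, multiplies all probabilities by $n/N$, and aligns the result at random with $N$ users.

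**Corollary 2.** *Fix arbitrary topics, an item and $k\le n$.*

*(i) The expected spread of RTS on the original instance is at least the expected optimum of the $\lceil(1+4\varepsilon)n\rceil$-dilution divided by $(d/\varepsilon)^{O(1)}\ln(en/k)$.*

*(ii) Let $0<\beta<1$ and $\varepsilon=\beta/(16\ln(2dn))$. For all but a fraction $\beta$ of $N\in\{n,\dots,2n\}$, RTS on the $N$-dilution is within a factor $(d\ln(2n)/\beta)^{O(1)}$ of that dilution's own optimum, in expectation.*

*Proof.* Let $\Psi^N_\gamma$ refer to the dilution. Its system (3) is the original system at parameter $\gamma n/N$, except that isolated positions may increase each $M_i$ by a factor of at most $2$. By (2),
$$\Psi_{\gamma n/N}\le\Psi^N_\gamma\le2\Psi_{\gamma n/N}.$$
Part (i) follows from Theorem 1, since $(1+\varepsilon)/(1+4\varepsilon)\le1-\varepsilon$.

For (ii), we may assume $n\ge1/(8\varepsilon)$, as otherwise the trivial factor $2n$ suffices. The function $\ln\Psi_\gamma$ is monotone and increases by at most $\ln(2dn)$ in total. Each point lies in at most $8\varepsilon n+1$ of the intervals $[(1-\varepsilon)n/N,(1+\varepsilon)n/N]$. The average increase over these intervals is thus at most $\beta$. For all but a fraction $\beta$ of them it is at most $1$, and then $\mu\le2e$. ∎

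## 5 Lower Bounds

A *list scheme* fixes $O(k)$ positions per topic for the given item, without seeing the alignment, and returns $k$ of their users. The final choice among them may use any information. For fixed $d$ and $\varepsilon$, BTS, MIS and RTS are list schemes. In this section there is one type, $d=2$, $\lambda=(1/2,1/2)$ and $\varepsilon=1/10$.

**Theorem 2.** *For large $n$, $k\le\sqrt n$ and $\eta\in[n^{-1/20},1/2]$, there are randomly aligned topics on which every list scheme loses a factor $\Omega(\eta^{-1}\log n)$ in expectation. For $\eta=1/2$, they have $\mu=O(1)$.*

So the logarithm in Theorem 1 is optimal for list schemes with $k\le\sqrt n$. Without $\mu$, the loss would be polynomial.

*Proof.* Let $B=\lceil\ln^2n\rceil$. Each topic has $\lfloor(1-\eta)n/(B(B-1))\rfloor$ disjoint bidirected cliques of size $B$, with $p_i=1$. Except with probability $n^{-\omega(1)}$, the live edges make every clique strongly connected.

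Explore from a fixed position, one clique at a time, revealing each member's position in the other topic. Until $\sqrt n$ users are revealed, the cliques after the initial ones are dominated by a branching process with binomial offspring of mean $1-\eta/2$. This process reaches $\sqrt n/B$ cliques with probability $n^{-\omega(1)}$. A fixed position therefore has expected spread $O(B/\eta)$, and a list scheme obtains $O(kB/\eta)$.

For the optimum, run $\lfloor n^{3/4}\rfloor$ successive explorations from unvisited cliques. Stop each one at $j=\lceil c\eta^{-2}\ln n\rceil$ cliques, where $c>0$ is a small constant. Only a fraction $o(\eta)$ of the cliques is ever visited.

An exploration enters one of its own cliques twice with conditional probability $O((jB)^2/n)=O(n^{-0.7})$. Until this happens, it dominates a branching process with offspring law $\mathrm{Bin}(B-1,\kappa/(B-1))$, where $\kappa=1-3\eta/2$. By the total progeny formula [8] and Stirling's formula, this process has exactly $j$ members with probability
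$$\frac1j\Pr\Big[\mathrm{Bin}\big(j(B-1),\tfrac{\kappa}{B-1}\big)=j-1\Big]=\Omega\big(j^{-3/2}e^{-O(\eta^2j)}\big).$$
For small $c$, this is at least $n^{-1/5}$. With high probability, at least $\sqrt n$ explorations thus reach $j$ cliques, and $\mathrm{OPT}=\Omega(kjB)$. The ratio follows.

For $\eta=1/2$, we have $\nu_i\le0.55$ and $M_i^{1\pm\varepsilon}=(1-o(1))kB$. Corollary 1 gives $\mu=O(1)$. ∎

The alternating tree mentioned in [3] shows that randomness is also needed.

**Proposition 2.** *For every constant $\zeta>0$, there are topics with $k=1$ and $\mu=O(1)$ on which every deterministic list scheme loses a factor $\Omega(n^{1-\zeta})$ for some alignment.*

*Proof.* Let each topic contain $\lfloor n/(4b)\rfloor$ disjoint out-stars with $b$ leaves and $p_i=1$, for a large constant $b$. Corollary 1 gives $\mu=O(1)$. Align the listed positions, and all members of their stars, with isolated positions of the other topic. The scheme obtains $O(1)$.

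Align other stars into a complete $b$-ary tree with $\Theta(n)$ nodes whose levels alternate between the topics. Its root has spread $\Omega(n^{1-1/\log_2b})$. ∎

## 6 Related Work

Kempe et al. [1] established the greedy guarantee, and Barbieri et al. [2] introduced the TIC model. Per-topic landmarks, BTS and MIS are due to Chen et al. [3]. Aslay et al. [9] and S. Chen et al. [10] build indexes from sampled mixtures of the aligned network. These are not list schemes, so Section 5 does not apply to them.

The closest algorithmic work after [3] is by Kuhnle et al. [4]. They process the layers of a multiplex separately and lose a factor of order $(o+1)d$, where $o$ is the number of shared users. Their bound holds for every alignment. Ours needs a random alignment, as used in their synthetic experiments, but allows every user to be shared.

Fixed-point equations of the kind (3) are familiar from household epidemics [11] and multiplex percolation [12]. Kozáková [13] derived such equations for free products of groups, and the threshold in Corollary 1 corresponds to her critical condition. Our contribution is the two-sided bound for arbitrary finite directed layers, with optimal seeds chosen after the alignment is known.

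Lemma 2 is a sprinkling argument. In Lemma 3, we run Vanneuville's comparison [5] backward, with the greedy seeds in place of his ghost field.

## 7 Future Work

Random alignment allows heavy overlap on users, but for sparse topics it produces little overlap on edges. It therefore does not capture the shared friendships observed in Flixster [3]. A natural next step is a semi-random model with shared edges, or with small types representing users who are influential in several topics. Other open directions are the linear threshold model and the best dependence on $d$ and $\varepsilon$. We have not evaluated RTS experimentally.

## References

1. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
2. N. Barbieri, F. Bonchi, G. Manco. Topic-aware social influence propagation models. *Knowledge and Information Systems*, 2013.
3. W. Chen, T. Lin, C. Yang. Real-time topic-aware influence maximization using preprocessing. arXiv:1403.0057.
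4. A. Kuhnle, M. A. Alim, X. Li, H. Zhang, M. T. Thai. Multiplex influence maximization in online social networks with heterogeneous diffusion models. arXiv:1802.01729.
5. H. Vanneuville. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110.
6. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
7. T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 1983.
8. M. Dwass. The total progeny in a branching process and a related random walk. *Journal of Applied Probability*, 1969.
9. Ç. Aslay, N. Barbieri, F. Bonchi, R. Baeza-Yates. Online topic-aware influence maximization queries. EDBT, 2014.
10. S. Chen, J. Fan, G. Li, J. Feng, K.-L. Tan, J. Tang. Online topic-aware influence maximization. *PVLDB* 8(6), 2015.
11. F. Ball, D. Mollison, G. Scalia-Tomba. Epidemics with two levels of mixing. *Annals of Applied Probability*, 1997.
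12. A. Hackett, D. Cellai, S. Gómez, A. Arenas, J. P. Gleeson. Bond percolation on multiplex networks. arXiv:1509.09132.
13. I. Kozáková. Critical percolation of free product of groups. *International Journal of Algebra and Computation* 18(4), 2008.
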